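\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{The Sample Size at Which\\ Kernel Ridge Regression Becomes Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal value of kernel ridge regression approaches its population
counterpart monotonically in expectation. We ask whether the optimizer does so
as well. Let $\lambda$ be the regularization parameter and $k(x,x)\le\kappa$.
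We prove that, from the sample size $\kappa/\lambda$ on, no further observation
increases the mean squared distance to the population optimizer in the kernel
norm, nor the expected regularized objective out of sample. This holds for every
distribution with square integrable response. Both statements fail, in general,
at every sample size $n$ with $\sqrt{n(n+1)}<\kappa/\lambda$.

For the optimal value we sharpen the classical monotonicity: its bias remains
nonincreasing after multiplication by $n+\kappa/\lambda$, and the shift
$\kappa/\lambda$ cannot be reduced. All results extend to quadratic stochastic
programs with bounded condition number.
\medskip

\noindent\textbf{Keywords:} Reproducing kernel Hilbert spaces
{\tiny\textbullet} sample average approximation {\tiny\textbullet} learning
curves {\tiny\textbullet} Hoeffding decomposition {\tiny\textbullet} jackknife

\noindent\textbf{Classification:} 62G08, 90C15, 62J07
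\end{abstract}

\section{Introduction}

Kernel ridge regression is the sample average approximation of a stochastic
optimization problem in a reproducing kernel Hilbert space. Dommel and
Pichler~\cite{DP} take this point of view and obtain results of two different
kinds. They show that the optimal \emph{value} improves, on average, with each
observation. For the \emph{optimizer} they bound the mean squared error in the
kernel norm. Their bound decreases with the sample size, but this says nothing
about the error itself. We therefore ask whether each observation improves the
optimizer too, and by how much it has to improve the value.

Both answers depend on a single number, the ratio $\kappa/\lambda$ of the bound
on the kernel and the regularization parameter. Once the sample size $n$ has
reached $\kappa/\lambda$, the mean squared error in the kernel norm is
nonincreasing (Theorem~\ref{thm:Norm}), and so is the expected objective of the
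estimator on new data (Theorem~\ref{thm:Objective}). The threshold is exact if
$\kappa/\lambda$ is an integer, and exact up to one observation otherwise
(Theorem~\ref{thm:Sharp}). The bias of the optimal value contracts at every
sample size, at least by the factor
$(n+\kappa/\lambda)/(n+1+\kappa/\lambda)$, which is best possible
(Theorem~\ref{thm:Value}). We assume nothing on the dimension, the design or the
regression function, and the noise only needs a second moment.

\medskip

Monotonicity of the expected optimal value goes back to Norkin, Pflug and
Ruszczy\'nski~\cite{NPR} and to Mak, Morton and Wood~\cite{MMW}; it gives no
rate for a single step. Dentcheva and Lin~\cite{DL} discuss how to reduce the
bias. Upper bounds on the errors of ridge regression are well developed, see
\cite{BE,FS,MR}, but they do not compare consecutive sample sizes. Loog, Viering
and Mey~\cite{LVM} show that least squares without regularization can deteriorate
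at arbitrarily large sample sizes, and they ask whether regularization helps.
The positive results known to us either restrict the distribution or change the
estimator. Nakkiran et al.~\cite{NVKM} treat optimally tuned ridge regression for
isotropic Gaussian linear models, Patil and Du~\cite{PD} treat it in proportional
asymptotics, and Sellke and Yin~\cite{SY} consider maximum likelihood in well
specified parametric families. Mhammedi~\cite{Mh} and Bousquet et
al.~\cite{BDKMMS} design modified algorithms which are monotone. Here the
estimator is the usual one, the distribution is arbitrary, and the estimator is
judged by the regularized problem which it is meant to solve.

Our main tool is the decomposition of Hoeffding~\cite{Ho} and of Efron and
Stein~\cite{ES}. The idea to combine a variational formula with the drop of
variance under averaging over subsamples is taken from the work on monotonicity
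of entropy by Artstein, Ball, Barthe and Naor~\cite{ABBN}, see also Madiman and
Barron~\cite{MB}.

\paragraph{Outline of the paper.}
Section~\ref{sec:Setting} rewrites the regression problem as a quadratic
stochastic program and recalls Hoeffding's decomposition.
Section~\ref{sec:Value} treats the optimal value. Section~\ref{sec:LOO}
expresses the estimator by its leave-one-out versions and provides auxiliary
estimates. Section~\ref{sec:Main} contains the main results on the optimizer and
shows that the constants are sharp. We close with a discussion in
Section~\ref{sec:Summary}.

\section{Ridge regression as a quadratic stochastic program}\label{sec:Setting}

Let $k$ be a measurable, positive semidefinite kernel on $\mathcal X$ with
separable reproducing kernel Hilbert space $(\mathcal H_k,\|\cdot\|_k)$ and with
$k(x,x)\le\kappa$ for all $x$, where $\kappa>0$. The observations $(X_i,f_i)$ are
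independent copies of a pair $(X,f)$ with law $\rho$ on
$\mathcal X\times\mathbb R$ and $\E f^2<\infty$. The parameter $\lambda>0$ is
fixed throughout, and
\[
N\coloneqq\frac{\kappa}{\lambda}.
\]

\subsection{The continuous and the discrete problem}

For $g\in\mathcal H_k$ consider the objectives
\[
J(g)\coloneqq\E\big(f-g(X)\big)^2+\lambda\|g\|_k^2
\quad\text{and}\quad
\hat J_n(g)\coloneqq\frac1n\sum_{i=1}^n\big(f_i-g(X_i)\big)^2+\lambda\|g\|_k^2 .
\]
As in~\cite{DP}, we denote their minimizers by $f_\lambda$ and $\hat f_n$ and
their minimal values by $\vartheta^*$ and $\hat\vartheta_n$.

\begin{defn}
The \emph{bias of the optimal value}, the \emph{error in norm} and the
\emph{excess objective} are
\[
b_n\coloneqq\vartheta^*-\E\hat\vartheta_n,\qquad
e_n\coloneqq\E\|\hat f_n-f_\lambda\|_k^2,\qquad
r_n\coloneqq\E J(\hat f_n)-\vartheta^* .
\]
\end{defn}

The classical result is $0\le b_{n+1}\le b_n$, see \cite[Section~4]{DP}.

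\subsection{Centering at the continuous solution}

Define the random operators and vectors
\[
B_i\,u\coloneqq\frac{u(X_i)}{\lambda}\,k(\cdot,X_i),\qquad
A_i\coloneqq1+B_i,\qquad
\xi_i\coloneqq\frac{f_i-f_\lambda(X_i)}{\lambda}\,k(\cdot,X_i)-f_\lambda,
\]
and set $C\coloneqq\E B_i$ and $\bar A\coloneqq1+C$. The average of the $\xi_i$
is the error $\tilde f_n-f_\lambda$ of the unbiased auxiliary estimator
in~\cite[Section~5]{DP}. Expanding the squares gives
\begin{equation}\label{eq:Expand}
\hat J_n(f_\lambda+u)=\hat J_n(f_\lambda)
+\frac\lambda n\sum_{i=1}^n
\big(\langle u\mid A_iu\rangle_k-2\langle\xi_i\mid u\rangle_k\big).
\end{equation}
The operators $B_i$ are self-adjoint, and
\begin{equation}\label{eq:Standing}
0\le B_i\le N,\qquad\E\xi_i=0,\qquad\E\|\xi_i\|_k^2<\infty .
\end{equation}
The inequalities for $B_i$ are in Loewner order, and $\E\xi_i=0$ holds because
$u=0$ minimizes the expectation of~\eqref{eq:Expand}.

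\begin{lem}
It holds that
\begin{gather}
\sum_{i=1}^nA_i\,(\hat f_n-f_\lambda)=\sum_{i=1}^n\xi_i,\label{eq:Normal}\\
b_n=\lambda\E\max_{u\in\mathcal H_k}\frac1n\sum_{i=1}^n
\big(2\langle\xi_i\mid u\rangle_k-\langle u\mid A_iu\rangle_k\big),\label{eq:b}\\
r_n=\lambda\E\big\langle\hat f_n-f_\lambda\,\big|\,
\bar A\,(\hat f_n-f_\lambda)\big\rangle_k,\label{eq:r}
\end{gather}
and $b_n$, $e_n$ and $r_n$ are finite.
\end{lem}

\begin{proof}
Minimizing~\eqref{eq:Expand} gives~\eqref{eq:Normal} and, as
$\E\hat J_n(f_\lambda)=\vartheta^*$, also~\eqref{eq:b}. For fixed $u$, the
expectation of~\eqref{eq:Expand} is
$J(f_\lambda+u)=\vartheta^*+\lambda\langle u\mid\bar Au\rangle_k$, which
gives~\eqref{eq:r}. Finally, $A_i\ge1$ implies
$\|\hat f_n-f_\lambda\|_k\le\frac1n\sum_i\|\xi_i\|_k$.
\end{proof}

\begin{rem}[General quadratic programs]\label{rem:General}
The proofs of Theorems~\ref{thm:Value}, \ref{thm:Norm} and~\ref{thm:Objective}
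use only~\eqref{eq:Expand} and~\eqref{eq:Standing}; the rank of $B_i$ plays no
role. They hence apply to every unconstrained stochastic program on a separable
Hilbert space with quadratic integrand and square integrable gradient, provided
that the spectrum of the random Hessian lies in a fixed interval $[c,(1+N)c]$,
$c>0$.
\end{rem}

\subsection{Hoeffding's decomposition}

From now on we fix $n\ge1$ and compare the sample sizes $n$ and
\[
m\coloneqq n+1 .
\]
Let $\mathcal L$ be the space of square integrable, $\mathcal H_k$-valued
functions of the observations $1,\dots,m$. An element is \emph{symmetric} if it
is invariant under permutations of the observations. For a uniformly bounded,
possibly random operator $T\ge0$ we write
\[
(U\mid U')_T\coloneqq\E\langle U\mid TU'\rangle_k
\quad\text{and}\quad|U|_T^2\coloneqq(U\mid U)_T,
\]
and we may omit the subscript if $T=1$.

Let $\E_i$ be the expectation with respect to observation $i$ alone. Every
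$U\in\mathcal L$ is the sum of its components
\[
U_I\coloneqq\prod_{i\in I}(1-\E_i)\prod_{i\notin I}\E_i\,U,
\qquad I\subset\{1,\dots,m\}.
\]
The \emph{level} $\ell$ of $U$ is $U_\ell\coloneqq\sum_{|I|=\ell}U_I$; in
particular $U_0=U_\emptyset=\E U$. We split
$U_\ell=U_\ell^\bullet+U_\ell^\circ$, where $U_\ell^\bullet$ collects the sets
with $1\in I$ and $U_\ell^\circ$ those with $1\notin I$.

\begin{lem}[Cf.\ \cite{Ho,ES}]\label{lem:Hoeffding}
Let $U,U'\in\mathcal L$.
\begin{enumerate}
\item[(i)] If $T$ is deterministic, then $(U_I\mid U'_{I'})_T=0$ for $I\ne I'$.
If $T$ depends on the first observation only, then $(U_I\mid U'_{I'})_T=0$ for
$I\setminus\{1\}\ne I'\setminus\{1\}$.
\item[(ii)] If $U$ and $U'$ are symmetric and $T$ is deterministic, then
\[
(U_\ell^\bullet\mid U_\ell^{\prime\bullet})_T=\frac\ell m\,(U_\ell\mid U'_\ell)_T
\quad\text{and}\quad
(U_\ell^\circ\mid U_\ell^{\prime\circ})_T=\frac{m-\ell}m\,(U_\ell\mid U'_\ell)_T .
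\]
\item[(iii)] $(U_\ell^\circ\mid U_\ell^{\prime\circ})_{B_1}
=(U_\ell^\circ\mid U_\ell^{\prime\circ})_C$.
\end{enumerate}
\end{lem}

\begin{proof}
The $\E_i$ are commuting orthogonal projections on $\mathcal L$, and $\E_i$
commutes with $T$ if $T$ does not depend on observation $i$. This gives~(i).
In~(ii), $(U_I\mid U'_I)_T$ depends on $|I|$ only, and a fraction $\ell/m$ of the
sets of size $\ell$ contains~$1$. Assertion~(iii) follows from independence.
\end{proof}

We shall write
\[
F\coloneqq\hat f_m-f_\lambda .
\]
This element of $\mathcal L$ is symmetric, so that taking expectations
in~\eqref{eq:Normal} gives
\begin{equation}\label{eq:Mean}
\E A_1F=0 .
\end{equation}

\section{Contraction of the bias of the optimal value}\label{sec:Value}

The classical argument inserts the optimizer for $n+1$ observations into the
problem for $n$ observations. We gain a factor by first averaging over the
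superfluous observation and then rescaling.

\begin{thm}[Contraction of the bias]\label{thm:Value}
For every $n\ge1$ it holds that
\[
(n+1+N)\,b_{n+1}\le(n+N)\,b_n .
\]
\end{thm}

\begin{proof}
Set $\beta\coloneqq b_m/\lambda$. By~\eqref{eq:Normal}, \eqref{eq:b} and symmetry,
$\beta=(\xi_1\mid F)=|F|_{A_1}^2$. The function $G\coloneqq\E_mF$ is symmetric in
the first $n$ observations and satisfies $(\xi_1\mid G)=\beta$. Choosing
$u=\alpha G$ in~\eqref{eq:b} thus gives
\begin{equation}\label{eq:Trial}
b_n/\lambda\ge2\alpha\beta-\alpha^2|G|_{A_1}^2,\qquad\alpha\in\mathbb R .
\end{equation}

For $I\subset\{2,\dots,m\}$ put $F_{[I]}\coloneqq F_I+F_{I\cup\{1\}}$. By
Lemma~\ref{lem:Hoeffding}, these terms are orthogonal with respect to
$(\cdot\mid\cdot)_{A_1}$. They sum to $F$, and those with $m\notin I$ sum to $G$.
By symmetry in the observations $2,\dots,m$,
\begin{equation}\label{eq:Gain}
\beta-|G|_{A_1}^2=\sum_I\frac{|I|}n\,|F_{[I]}|_{A_1}^2\ge\frac{\beta'}n,
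\qquad\text{where }\beta'\coloneqq\sum_{I\ne\emptyset}|F_{[I]}|_{A_1}^2 .
\end{equation}
We compare $\beta'$ with $\beta=\beta'+|F_{[\emptyset]}|_{A_1}^2$. As $A_1\ge1$,
\[
\beta'\ge\sum_{i=2}^m|F_{\{i\}}+F_{\{1,i\}}|^2\ge n\,|F_{\{1\}}|^2 .
\]
Further, $(F_{[\emptyset]}\mid F_\emptyset)_{A_1}=(F\mid F_\emptyset)_{A_1}=0$
by~\eqref{eq:Mean}, and hence
\[
|F_{[\emptyset]}|_{A_1}^2\le|F_{[\emptyset]}-F_\emptyset|_{A_1}^2
=|F_{\{1\}}|_{A_1}^2\le(1+N)\,|F_{\{1\}}|^2\le\frac{1+N}n\,\beta' .
\]
It follows that $\beta\le(m+N)\beta'/n$, and~\eqref{eq:Gain} yields
$|G|_{A_1}^2\le\frac{n+N}{m+N}\beta$. With $\alpha=\frac{m+N}{n+N}$
in~\eqref{eq:Trial} we obtain $b_n/\lambda\ge\alpha\beta$, as claimed.
\end{proof}

The usual jackknife has the factor $n$ in place of $n+N$ in the following
statement. The larger factor guarantees the sign of the bias.

\begin{cor}[A jackknife which is biased upwards]\label{cor:Jackknife}
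Let $\hat\vartheta^{(j)}$ be the optimal value computed from the observations
$1,\dots,n+1$ without the $j$th, and set
\[
\check\vartheta_{n+1}\coloneqq\hat\vartheta_{n+1}
+(n+N)\Big(\hat\vartheta_{n+1}-\frac1{n+1}\sum_{j=1}^{n+1}\hat\vartheta^{(j)}\Big).
\]
Then $\E\hat\vartheta_{n+1}\le\vartheta^*\le\E\check\vartheta_{n+1}$ and
$\sum_{n\ge1}\big(\E\check\vartheta_{n+1}-\vartheta^*\big)\le(1+N)\,b_1$.
\end{cor}

\begin{proof}
The differences $\E\check\vartheta_{n+1}-\vartheta^*=(n+N)b_n-(n+1+N)b_{n+1}$ are
nonnegative, and their sum telescopes.
\end{proof}

In contrast, the biases $b_n\ge\lambda\E\|\xi_1\|_k^2/\big((1+N)n\big)$ are not
summable unless they all vanish.

\begin{rem}[The inverse of a sample mean]
For $\xi_i=(A_i-\bar A)\bar A^{-1}u$ in Remark~\ref{rem:General}, one finds
$b_n=\lambda\langle u\mid\Gamma_nu\rangle_k$ with
$\Gamma_n\coloneqq\E\big(\frac1n\sum_{i\le n}A_i\big)^{-1}-\bar A^{-1}$. The
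rescaled gap $(n+N)\Gamma_n$ in Jensen's operator inequality is therefore
nonincreasing in Loewner order, for any independent, identically distributed
operators with $1\le A_i\le1+N$.
\end{rem}

\section{Leave-one-out estimators}\label{sec:LOO}

The quantities $e_n$ and $r_n$ are not optimal values, so that trial functions as
in~\eqref{eq:Trial} are not available. We use instead an exact relation between
the estimators for $n$ and for $n+1$ observations.

\subsection{The plain and the weighted average}

\begin{defn}
Let $F^{(j)}$ be the error $\hat f_n-f_\lambda$ computed from the observations
$1,\dots,m$ without the $j$th. With $S\coloneqq\sum_{j=1}^mA_j$, define the
symmetric functions
\[
\bar F\coloneqq\frac1m\sum_{j=1}^mF^{(j)},\qquad
V\coloneqq S^{-1}\sum_{j=1}^mA_jF^{(j)},\qquad
Y\coloneqq\bar F-V .
\]
\end{defn}

\begin{lem}
It holds that
\begin{equation}\label{eq:Update}
F=\bar F+\frac1nY,
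\end{equation}
and for every symmetric $G\in\mathcal L$,
\begin{equation}\label{eq:Test}
(Y\mid G)=(V-F^{(1)}\mid G)_{B_1}.
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:Normal}, $(S-A_j)F^{(j)}=\sum_{i\ne j}\xi_i$. The sum over $j$ is
$mS\bar F-SV=nSF$, which is~\eqref{eq:Update}. Next,
$\sum_jA_j(V-F^{(j)})=0$, so that $(V-F^{(1)}\mid G)_{A_1}=0$ by symmetry. Now
use $A_1=1+B_1$ and $(V-F^{(1)}\mid G)=(V-\bar F\mid G)=-(Y\mid G)$.
\end{proof}

The component $F_I^{(j)}$ vanishes for $j\in I$ and is the same for all
$j\notin I$. Denote this common value by $H_I$, and set $H_I\coloneqq0$ for
$|I|=m$. Then $H\coloneqq\sum_IH_I$ is symmetric, and
\begin{equation}\label{eq:H}
F^{(1)}=\sum_{\ell=0}^nH_\ell^\circ,\qquad\bar F_\ell=\frac{m-\ell}m\,H_\ell .
\end{equation}
For deterministic $T$, Lemma~\ref{lem:Hoeffding} thus gives Hoeffding's drop of
variance in the form
\begin{equation}\label{eq:Drop}
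|F^{(1)}|_T^2-|\bar F|_T^2=\sum_{\ell=1}^n\frac\ell{m-\ell}\,|\bar F_\ell|_T^2 .
\end{equation}
Averaging hence never increases the error. We have to show that the correction
$Y/n$ in~\eqref{eq:Update} does not use up this gain.

\subsection{Estimates in the kernel norm}

Denote the gain in the kernel norm and the mean error by
\[
\delta\coloneqq e_n-|\bar F|^2=\frac1m\sum_{j=1}^m|F^{(j)}-\bar F|^2
\quad\text{and}\quad\mu\coloneqq\E\bar F .
\]
The first estimate is a variant of the Kantorovich inequality.

\begin{lem}\label{lem:Y}
If $N\le n$, then $|Y|^2\le\frac{n^2}{4m}\,\delta$.
\end{lem}

\begin{proof}
The vectors $u_j\coloneqq F^{(j)}-V$ have the average $Y$ and satisfy
$\sum_jA_ju_j=0$. With $c\coloneqq1+\frac n2$ it follows that
$cY=\frac1m\sum_j(c-A_j)u_j$. The operators $c-A_j$ have norm at most $\frac n2$,
so that
\[
c^2\|Y\|_k^2\le\frac{n^2}4\cdot\frac1m\sum_{j=1}^m\|u_j\|_k^2
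=\frac{n^2}4\Big(\|Y\|_k^2+\frac1m\sum_{j=1}^m\|F^{(j)}-\bar F\|_k^2\Big).
\]
Take expectations and note that $c^2-\frac{n^2}4=m$.
\end{proof}

The level $0$ is missing in~\eqref{eq:Drop}, because averaging does not reduce
the mean error. The next lemma controls it by a square which will appear with the
favorable sign.

\begin{lem}\label{lem:Mu}
If $N\le n$, then $\|\mu\|_k\le|\bar F-2Y|$.
\end{lem}

\begin{proof}
We have $SF^{(j)}=\sum_{i\ne j}\xi_i+A_jF^{(j)}$, where $A_j$ is independent of
$F^{(j)}$. Hence $\E S\bar F=\bar A\mu$. As $\E SF=0$, it follows
from~\eqref{eq:Update} that $\E SY=-n\bar A\mu$. With $u\coloneqq\bar A^{-1}\mu$
we obtain
\[
(2n+1)\,\|\mu\|_k^2=(Su\mid\bar F-2Y)\le|Su|\cdot|\bar F-2Y| .
\]
By independence and $B_1^2\le nB_1$,
\[
|Su|^2=m^2\|\mu\|_k^2+m\E\|(B_1-C)u\|_k^2
\le m^2\|\mu\|_k^2+mn\,\langle u\mid Cu\rangle_k .
\]
Finally $C\le\bar A^2$ gives $\langle u\mid Cu\rangle_k\le\|\mu\|_k^2$, and thus
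$|Su|\le(m+n)\|\mu\|_k=(2n+1)\|\mu\|_k$.
\end{proof}

\subsection{Reduction of the excess objective to real quadratic forms}

The excess objective~\eqref{eq:r} involves the operator $C$, whereas the
relation~\eqref{eq:Test} involves $B_1$. Lemma~\ref{lem:Hoeffding} connects the
two, but with a factor depending on the level. We therefore test~\eqref{eq:Test}
with a different function on each level.

Put $\eta\coloneqq1/n$. On level $\ell$, let the real variables $a$ and $y$ stand
for $\bar F_\ell$ and $Y_\ell$. By~\eqref{eq:H}, the linear forms
\begin{equation}\label{eq:Variables}
v\coloneqq a-y,\qquad h\coloneqq\frac m{m-\ell}\,a,\qquad
z\coloneqq h-v=y+\frac\ell{m-\ell}\,a
\end{equation}
then stand for $V_\ell$, $H_\ell$ and $H_\ell-V_\ell$, and $a+\eta y$ stands for
$F_\ell$. Define further
\[
o_\ell\coloneqq\frac{n\ell}{m-\ell}\,a^2-2ay-\eta y^2 .
\]
On level $m$ we have $\bar F_m=H_m=0$. There we omit all terms containing $a$, so
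that $v=-y$, $z=y$ and $o_m=-\eta y^2$.

For a quadratic form $q$, let $[q]_T$ be the number obtained by replacing every
product of two variables by the product $(\cdot\mid\cdot)_T$ of the elements they
stand for. We write $[q^\bullet]_T$ and $[q^\circ]_T$ if the parts $\bullet$ or
$\circ$ of these elements are inserted instead. A nonnegative form is a sum of
squares, so that
\begin{equation}\label{eq:Forms}
0\le[q]_T\le n\,[q]_1\qquad\text{whenever }q\ge0\text{ and }0\le T\le n,
\end{equation}
whichever elements are inserted.

\begin{prop}\label{prop:Reduction}
Let $N\le n$. For $\ell=1,\dots,m$, let $\gamma_\ell$ be a linear form and
$s_\ell$ a nonnegative quadratic form in the variables of level $\ell$, with
$s_m=\eta y^2$. Set
\[
\pi_\ell\coloneqq\frac m{n\ell}\,(o_\ell+y\gamma_\ell-ns_\ell)\quad(1\le\ell\le m),
\qquad
\omega_\ell\coloneqq\frac m{m-\ell}\,(o_\ell+s_\ell)\quad(1\le\ell\le n),
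\]
and
\begin{align*}
q_0&\coloneqq2y\,(a'+\eta y')-(v'-y)(6y+\gamma_1')+\pi_1',\\
q_\ell&\coloneqq\omega_\ell-(v'-z)(\gamma_\ell+\gamma_{\ell+1}')+\pi_{\ell+1}'
\qquad(1\le\ell\le n).
\end{align*}
In $q_\ell$, unprimed quantities are forms in the variables $(a,y)$ of level
$\ell$, and primed quantities are forms in separate variables $(a',y')$ of level
$\ell+1$. If all $\pi_\ell$ and all $q_\ell$ are nonnegative, then
$r_{n+1}\le r_n$.
\end{prop}

\begin{proof}
By~\eqref{eq:r}, \eqref{eq:Update} and~\eqref{eq:Drop},
\[
\Delta\coloneqq\frac n\lambda\,(r_n-r_{n+1})
=n\big(|F^{(1)}|_{\bar A}^2-|F|_{\bar A}^2\big)=\sum_{\ell=0}^m[o_\ell]_{\bar A}.
\]
The function $G\coloneqq6Y_0+\sum_{\ell=1}^m\gamma_\ell(\bar F_\ell,Y_\ell)$ is
symmetric. Adding the identity~\eqref{eq:Test} and the term
$2(F\mid Y_0)_{A_1}$, which vanishes by~\eqref{eq:Mean}, we get
\begin{equation}\label{eq:Delta}
\Delta=\Big([o_0]_{\bar A}+6|Y_0|^2+2(F\mid Y_0)_{A_1}\Big)
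+\sum_{\ell=1}^m\Big([o_\ell+y\gamma_\ell]_1+[o_\ell]_C\Big)
-(V-F^{(1)}\mid G)_{B_1}.
\end{equation}
We treat the three parts in turn.

By Lemma~\ref{lem:Hoeffding}\,(i),
$(F\mid Y_0)_{A_1}=(F_0\mid Y_0)_{\bar A}+(F_1^\bullet\mid Y_0)_{B_1}$. Since
$o_0+2y(a+\eta y)=\eta y^2\ge0$, the first part is at least
$2(F_1^\bullet\mid Y_0)_{B_1}$.

For the second part use~\eqref{eq:Forms} for $s_\ell$, then
Lemma~\ref{lem:Hoeffding}\,(ii) and~(iii), and then~\eqref{eq:Forms} for
$\pi_\ell$:
\begin{align*}
[o_\ell+y\gamma_\ell]_1+[o_\ell]_C
&\ge[o_\ell+y\gamma_\ell-ns_\ell]_1+[o_\ell+s_\ell]_C\\
&=n\,[\pi_\ell^\bullet]_1+[\omega_\ell^\circ]_{B_1}
\ge[\pi_\ell^\bullet]_{B_1}+[\omega_\ell^\circ]_{B_1}.
\end{align*}
For $\ell=m$ the term with $\omega_\ell$ is absent, as $o_m+s_m=0$.

For the third part, \eqref{eq:H} and Lemma~\ref{lem:Hoeffding}\,(i) give
\[
(V-F^{(1)}\mid G)_{B_1}=\sum_{\ell=0}^n
\big(V_{\ell+1}^\bullet-(H-V)_\ell^\circ\,\big|\,
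G_\ell^\circ+G_{\ell+1}^\bullet\big)_{B_1},
\]
where $(H-V)_0=Y_0$.

Collecting the terms in~\eqref{eq:Delta} we find
$\Delta\ge\sum_{\ell=0}^n[q_\ell]_{B_1}$, where the variables $(a,y,a',y')$ of
$q_\ell$ stand for
$(\bar F_\ell^\circ,Y_\ell^\circ,\bar F_{\ell+1}^\bullet,Y_{\ell+1}^\bullet)$. Each
summand is nonnegative by~\eqref{eq:Forms}.
\end{proof}

\section{Monotonicity in norm and in the objective}\label{sec:Main}

The preceding estimates now yield the two monotonicity theorems for the
optimizer. A distribution on two design points then shows that their common
threshold cannot be lowered.

\subsection{Monotonicity in norm}

\begin{thm}[Monotonicity in norm]\label{thm:Norm}
If $n\ge\kappa/\lambda$, then
\[
\E\|\hat f_{n+1}-f_\lambda\|_k^2\le\E\|\hat f_n-f_\lambda\|_k^2 .
\]
\end{thm}

\begin{proof}
The coefficients in~\eqref{eq:Drop} are at least $1/n$, so that
$|\bar F|^2\le n\delta+\|\mu\|_k^2$. With Lemma~\ref{lem:Mu} it follows that
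\[
4(\bar F\mid Y)=|\bar F|^2+4|Y|^2-|\bar F-2Y|^2\le n\delta+4|Y|^2 .
\]
By~\eqref{eq:Update} and Lemma~\ref{lem:Y},
\[
e_{n+1}-|\bar F|^2=\frac2n(\bar F\mid Y)+\frac1{n^2}|Y|^2
\le\frac\delta2+\frac{2n+1}{n^2}\,|Y|^2
\le\Big(\frac12+\frac{2n+1}{4n+4}\Big)\delta\le\delta .
\]
This is the assertion, as $\delta=e_n-|\bar F|^2$.
\end{proof}

\subsection{Monotonicity of the objective}

\begin{thm}[Monotonicity out of sample]\label{thm:Objective}
If $n\ge\kappa/\lambda$, then
\[
\E J(\hat f_{n+1})\le\E J(\hat f_n).
\]
\end{thm}

\begin{proof}
We verify the conditions of Proposition~\ref{prop:Reduction}. On level $1$ it is
convenient to use the variables $(v,z)$. There $a=\frac nm(v+z)$, and hence
\begin{equation}\label{eq:Level1}
a+\eta y=z+(1-\eta)v,\qquad\frac mn\,y=z-\eta v,\qquad
\frac mn\,o_1=(1+\eta-\eta^2)v^2+2\eta vz-z^2 .
\end{equation}
Suppose first that $n\ge2$. With $t\coloneqq z-(1+\frac\eta3)v$ on level $1$,
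choose
\[
\gamma_\ell\coloneqq\frac4\ell\,z-2v\quad(\ell\ge1),\qquad
s_1\coloneqq\frac{t^2}m,\qquad s_\ell\coloneqq\eta y^2\quad(\ell\ge2).
\]

\emph{Step 1: the forms $\omega_\ell$.} We claim that
\begin{equation}\label{eq:Omega}
\omega_\ell\ge\ell h^2-2hz,\qquad1\le\ell\le n .
\end{equation}
For $\ell\ge2$, substituting~\eqref{eq:Variables} gives
$\omega_\ell=\frac{n+2}m\,\ell h^2-2hz$. For $\ell=1$ we have $h^2-2hz=v^2-z^2$,
and~\eqref{eq:Level1} gives
\[
\omega_1-(h^2-2hz)=\eta\big(t^2+2vz+(1-\eta)v^2\big)
=\eta\Big((t+v)^2+\big(2-\tfrac\eta3\big)v^2\Big)\ge0 .
\]

\emph{Step 2: the forms $\pi_\ell$ for $\ell\ge2$.} We claim that
\begin{equation}\label{eq:Pi}
\pi_\ell\ge\frac{v^2}{\ell-1}+\frac{2z^2}{\ell^2},\qquad2\le\ell\le m .
\end{equation}
Let $\ell\le n$ and $\sigma\coloneqq1/(m-\ell)\in[\eta,1]$. Then
$z/\ell=y/\ell+\sigma a$ and
\[
\pi_\ell=(1+\ell\sigma)\,a^2
+\frac{1+\eta}\ell\Big(-4(1-\sigma)\,ay+\big(1-\eta+\tfrac4\ell\big)y^2\Big).
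\]
Comparing coefficients shows that the difference of the two sides
of~\eqref{eq:Pi} equals
\begin{equation}\label{eq:Difference}
\frac{\ell-2}{\ell-1}\Big(a-\frac y\ell\Big)^2
+\sigma(\ell-2\sigma)\,a^2-4\eta(1-\sigma)\,a\,\frac y\ell
+\eta(4-\ell\eta)\,\frac{y^2}{\ell^2}.
\end{equation}
Both $\sigma(\ell-2\sigma)$ and $\eta(4-\ell\eta)$ are at least $2\eta(1-\sigma)$,
since $\ell\ge2$, $\sigma\ge\eta$ and $\ell\eta\le2$. The last three terms are
thus together at least $2\eta(1-\sigma)(a-y/\ell)^2\ge0$. For $\ell=m$ the
difference is~\eqref{eq:Difference} without the terms containing $a$, and this is
nonnegative as $m\eta\le2$.

\emph{Step 3: the forms $q_\ell$ for $\ell\ge1$.} Put $d\coloneqq v'-z$, so that
$v'=z+d$ and $v+v'=h+d$. By~\eqref{eq:Omega} and~\eqref{eq:Pi},
\begin{align*}
q_\ell&\ge\ell h^2-2hz-d\Big(\frac{4z}\ell+\frac{4z'}{\ell+1}-2(h+d)\Big)
+\frac{(z+d)^2}\ell+\frac{2z'^2}{(\ell+1)^2}\\
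&=\frac1\ell\,(\ell h-z+d)^2+2\Big(d-\frac{z'}{\ell+1}\Big)^2\ge0 .
\end{align*}

\emph{Step 4: the forms $\pi_1$ and $q_0$.} By~\eqref{eq:Level1},
\begin{align*}
\pi_1-v\gamma_1&=\frac mn\,o_1+\big(z-(1+\eta)v\big)(4z-2v)-t^2\\
&=3z^2-(6+2\eta)vz+(3+3\eta-\eta^2)v^2-t^2
=2t^2+\eta\big(1-\tfrac43\eta\big)v^2\ge2t^2,
\end{align*}
where we have used $n\ge2$. As $\gamma_1=4t+(2+\frac43\eta)v$, it follows that
$\pi_1\ge2(t+v)^2\ge0$. Moreover
\[
q_0=6y^2+6yt'+\pi_1'-v'\gamma_1'\ge6y^2+6yt'+2t'^2\ge0 .
\]
This completes the proof for $n\ge2$.

\emph{Step 5: the case $n=1$.} Choose $\gamma_1\coloneqq4(z-v)$,
$\gamma_2\coloneqq4y$, $s_1\coloneqq0$ and $s_2\coloneqq y^2$.
By~\eqref{eq:Level1},
\[
\omega_1=v^2+2vz-z^2,\qquad\pi_1=3(z-v)^2+2v^2,\qquad\pi_2=2y^2 .
\]
With $d=v'-z=-y'-z$ in $q_1$ we find
\[
q_0=3y^2+3\big(y+z'-\tfrac53v'\big)^2+\tfrac23v'^2
\quad\text{and}\quad q_1=(v+z+2d)^2+2d^2,
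\]
so that Proposition~\ref{prop:Reduction} applies again.
\end{proof}

\begin{cor}[Nested bounds]
For $n\ge\kappa/\lambda$ it holds that
\[
\E\hat\vartheta_n\le\E\hat\vartheta_{n+1}\le\vartheta^*
\le\E J(\hat f_{n+1})\le\E J(\hat f_n).
\]
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:Value} and~\ref{thm:Objective} with $b_{n+1}\ge0$ and
$r_{n+1}\ge0$.
\end{proof}

\subsection{Sharpness of the threshold}

The constants cannot be improved even if the kernel is fixed in advance. Suppose
that
\begin{equation}\label{eq:Far}
\text{for every }\varepsilon>0\text{ there are }x,x'\in\mathcal X\text{ with }
k(x,x)\ge\kappa-\varepsilon\text{ and }|k(x,x')|\le\varepsilon .
\end{equation}
With $\kappa=\sup_xk(x,x)$, this holds for the Gaussian and the Mat\'ern kernels
on $\mathbb R^d$ and for the linear kernel on a centered ball, in every dimension
$d\ge1$. As in~\cite{LVM}, the example has two design points, one of which is
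rare.

\begin{thm}[Sharpness]\label{thm:Sharp}
Assume~\eqref{eq:Far} and let $n\ge1$.
\begin{enumerate}
\item[(i)] If $\sqrt{n(n+1)}<\kappa/\lambda$, then there is a law $\rho$ with
$|f|\le1$ for which $e_{n+1}>e_n$ and $r_{n+1}>r_n$.
\item[(ii)] If $c<\kappa/\lambda$, then there is a law $\rho$ with $|f|\le1$ for
which $(n+1+c)\,b_{n+1}>(n+c)\,b_n$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $x$ and $x'$ from~\eqref{eq:Far}. Let $(X,f)$ equal $(x,1)$ and $(x,-1)$ with
probability $p/2$ each, and $(x',0)$ otherwise. Then $f_\lambda=0$ and
$\vartheta^*=p$. If $x$ does not occur in the sample, then $\hat f_n=0$ and
$\hat\vartheta_n=0$. It occurs more than once with probability $\mathcal O(p^2)$,
and always $\lambda\|\hat f_n\|_k^2\le\hat\vartheta_n\le1$. With probability
$np+\mathcal O(p^2)$ it occurs exactly once. In that case $\hat f_n=\pm g_n$,
where $g_n$ minimizes
\[
\Phi(g)+\frac{n-1}n\,g(x')^2,\qquad
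\Phi(g)\coloneqq\frac1n\big(1-g(x)\big)^2+\lambda\|g\|_k^2 .
\]
The minimizer of $\Phi$ is $g^*\coloneqq k(\cdot,x)/\big(n\lambda+k(x,x)\big)$,
with value $\lambda/\big(n\lambda+k(x,x)\big)$ and with
$|g^*(x')|\le\varepsilon/(n\lambda)$. By strong convexity we have, on this event,
\[
\Phi(g^*)+\lambda\|g_n-g^*\|_k^2\le\Phi(g_n)\le\hat\vartheta_n
\le\Phi(g^*)+g^*(x')^2 .
\]
Hence $\|g_n-g^*\|_k$, $g_n(x')$ and $\hat\vartheta_n-\Phi(g^*)$ tend to $0$ with
$\varepsilon$. By~\eqref{eq:r},
$r_n=\lambda e_n+\E\big(p\hat f_n(x)^2+(1-p)\hat f_n(x')^2\big)$. Letting first
$p\to0$ and then $\varepsilon\to0$, we obtain
\[
\frac{b_n}p\to\frac N{n+N},\qquad
\frac{\lambda e_n}p\to\frac{nN}{(n+N)^2},\qquad
\frac{r_n}p\to\frac{nN}{(n+N)^2},
\]
and likewise for $n+1$. Assertion~(i) follows from
\[
(n+1)(n+N)^2-n(n+1+N)^2=N^2-n(n+1)>0,
\]
and~(ii) holds because $(n+c)/(n+N)$ is strictly increasing in $n$ for $c<N$.
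\end{proof}

\begin{cor}[The exact threshold]
Assume~\eqref{eq:Far} and let $\kappa/\lambda$ be an integer. Then the following
are equivalent: $e_{n+1}\le e_n$ for all $\rho$; $r_{n+1}\le r_n$ for all $\rho$;
$n\ge\kappa/\lambda$.
\end{cor}

\begin{proof}
An integer $n<N$ satisfies $n(n+1)\le(N-1)N<N^2$. Now apply
Theorems~\ref{thm:Norm}, \ref{thm:Objective} and~\ref{thm:Sharp}.
\end{proof}

\section{Discussion and summary}\label{sec:Summary}

The optimal value of kernel ridge regression improves from the first observation
on, and by a definite factor. The optimizer is guaranteed to follow from the
sample size $\kappa/\lambda$ on, both in the kernel norm and in the objective.
For a general quadratic stochastic program, this sample size is the condition
number minus one, whatever the dimension. In the derivation of the estimator from
a Gaussian random field, $n\lambda$ is the variance of the noise. The condition
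$n\lambda\ge\kappa$ then says that this variance is at least that of the field.

In the terminology of~\cite{LVM}, Theorem~\ref{thm:Objective} shows that empirical
risk minimization is weakly monotonic for the penalized squared loss, and
Theorem~\ref{thm:Sharp} locates the sample size at which this begins. The
threshold tends to infinity as $\lambda\to0$, in agreement with their negative
result for least squares.

\medskip

Our theorems compare two sample sizes at the same parameter $\lambda$, and they
measure the error relative to the regularized problem. They make no claim about
the prediction error without the penalty, or about a parameter which changes from
one step to the next. Further, if $n<\kappa/\lambda\le\sqrt{n(n+1)}$ for some
integer $n$, then this one sample size is covered neither by
Theorems~\ref{thm:Norm} and~\ref{thm:Objective} nor by Theorem~\ref{thm:Sharp}. We
do not know whether monotonicity holds there.

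\begin{thebibliography}{99}

\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor.
Solution of Shannon's problem on the monotonicity of entropy.
\emph{J. Amer. Math. Soc.}, 17:975--982, 2004.

\bibitem{BDKMMS} O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and
U.~Stemmer. Monotone learning. In \emph{Conference on Learning Theory}, pages
842--866, 2022.

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{J. Mach. Learn. Res.}, 2:499--526, 2002.

\bibitem{DL} D.~Dentcheva and Y.~Lin. Bias reduction in sample-based optimization.
arXiv:2103.07553, 2021.

\bibitem{DP} P.~Dommel and A.~Pichler. Uniform function estimators in reproducing
kernel Hilbert spaces. arXiv:2108.06953, 2021.

\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for
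regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.
arXiv:1702.07254.

\bibitem{Ho} W.~Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{LVM} M.~Loog, T.~Viering, and A.~Mey. Minimizers of the empirical risk
and risk monotonicity. In \emph{Advances in Neural Information Processing
Systems}, 2019. arXiv:1907.05476.

\bibitem{MB} M.~Madiman and A.~Barron. Generalized entropy power inequalities and
monotonicity properties of information. \emph{IEEE Trans. Inform. Theory},
53:2317--2329, 2007.

\bibitem{MMW} W.-K.~Mak, D.~P.~Morton, and R.~K.~Wood. Monte Carlo bounding
techniques for determining solution quality in stochastic programs.
\emph{Oper. Res. Lett.}, 24:47--56, 1999.

\bibitem{Mh} Z.~Mhammedi. Risk-monotonicity in statistical learning.
arXiv:2011.14126, 2020.

\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge
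regression with random design. \emph{C. R. Math.}, 360:1055--1063, 2022.

\bibitem{NVKM} P.~Nakkiran, P.~Venkat, S.~Kakade, and T.~Ma. Optimal
regularization can mitigate double descent. arXiv:2003.01897, 2020.

\bibitem{NPR} V.~I.~Norkin, G.~Ch.~Pflug, and A.~Ruszczy\'nski. A branch and bound
method for stochastic global optimization. \emph{Math. Program.}, 83:425--450,
1998.

\bibitem{PD} P.~Patil and J.-H.~Du. Generalized equivalences between subsampling
and ridge regularization. arXiv:2305.18496, 2023.

\bibitem{SY} M.~Sellke and S.~Yin. On learning-curve monotonicity for maximum
likelihood estimators. arXiv:2512.10220, 2025.

\end{thebibliography}

\end{document}
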